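\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Reg}{{\rm Reg}}
\newcommand{\KL}{{\rm KL}}

\begin{document}
\title{The Value of Cooperation under Adversarial Jamming\\ With and Without a Shared Secret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Devices in the Internet of Things (IoT) can learn which edge servers are safe by reporting to each other the risks they observe. A jammer that decides which servers each device can reach, however, also influences which risks get reported. This paper determines what such reports are worth, up to logarithmic factors, when $J$ devices compete with the best ranking of $K$ servers over $T$ slots and exchange nothing else. A lone device has minimax regret $\tilde\Theta(K\sqrt T)$. If the devices hear one another and hold a secret key, the regret per device drops to $\tilde\Theta\big(\sqrt{(1+K/J)KT}\big)$ even against an adaptive adversary, and unlimited messages cannot do better. The scheme rests on an unbiased risk estimator that needs no knowledge of the other devices' selection probabilities, and it extends to directed time-varying networks. Without a key, the same rate is attainable against oblivious adversaries. Against adaptive ones, every keyless scheme has regret $\Omega\big(K\sqrt T/\log(2J)\big)$ once $T\gtrsim(J+K)^3$, although all devices are honest and all reports are true. Under adaptive jamming, cooperation thus has its full value with a secret key and essentially none without one.
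\end{abstract}

\section{Introduction}

Edge computing lets IoT devices with little power hand their tasks to nearby servers. The trustworthiness of these servers varies over time, and a device learns about a server only by using it. A jammer adds to the difficulty by cutting different devices off from different servers. The classical defense, frequency hopping, relies on a secret shared by the legitimate parties, and much effort has gone into doing without one \cite{strasser2008}.

Li, Chen, and Giannakis \cite{li2018} proposed cooperation as an inexpensive defense. Each device solves a multi-armed bandit (MAB) problem with sleeping arms \cite{kleinberg2010}, and broadcasts what it has observed about the server it used. They called the resulting gain the \emph{value of cooperation}, and measured it by a ratio of two regret upper bounds. Their bounds count the accessible servers on which nobody has reported. With $K$ accessible servers and $J\le K/2$ devices, the gain is therefore at most a constant factor, whereas $J$ times as much data ought to divide the regret by $\sqrt J$. This leaves open whether any scheme can obtain that gain from these broadcasts.

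Existing cooperative MAB algorithms obtain it from richer messages. To remove the sampling bias from a neighbor's observation, an agent needs the probability with which it was made, so agents send their action distributions along with their losses \cite{cesa2016,baron2019,cesa2024}. The distributions can be omitted when all agents hold the same one \cite{cesa2016}, and an unknown observation probability can be handled when it is common to all arms \cite{kocak2016}. Neither condition holds when each device is jammed in its own way. On the negative side, side observations are useless if an adversary designs the feedback graph and hides it \cite{cohen2016}, and agents that falsify their rewards limit the gain from collaboration \cite{mitra2022}. Those results do not settle the question either. Here every observation is true, and it comes from an honest device that may coordinate with its neighbors and signal to them through its choices.

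In this paper, we show that the answer depends on whether the devices can share randomness that the adversary does not know; see Table~\ref{tab:rates}. The role of the secret recalls arbitrarily varying channels, where a jammer that imitates the sender defeats deterministic codes but not randomized ones \cite{ahlswede1978,csiszar1988}. In bandit learning, a gap between oblivious and adaptive adversaries is known for players that lack shared randomness and must avoid collisions \cite{bubeck2020}. In the present model the devices never affect each other's risks, so the gap is due to information alone.

\begin{table}[h]
\centering
\caption{Minimax regret per device on the complete graph, up to factors polylogarithmic in $J$ and $K$}\label{tab:rates}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
\hline
& Oblivious adversary & Adaptive adversary\\ \hline
No cooperation & $K\sqrt T$ & $K\sqrt T$\\ \hline
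Shared observations, no key & $\sqrt{(1+K/J)KT}$ & $K\sqrt T$\\ \hline
Shared observations, secret key & $\sqrt{(1+K/J)KT}$ & $\sqrt{(1+K/J)KT}$\\ \hline
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{enumerate}
\item[\textbf{c1)}] With a secret key, we construct unbiased risk estimates from the broadcasts alone, without changing any device's selection distribution. They give regret $\tilde{\cal O}\big(\sqrt{(1+\alpha K/J)KT}\big)$ on directed time-varying networks with average independence number $\alpha$. This is optimal up to logarithmic factors in the worst case over such networks (Theorems~\ref{thm:keyed} and~\ref{thm:universal}).
\item[\textbf{c2)}] On the complete graph, we remove the key when the adversary is oblivious (Theorem~\ref{thm:oblivious}).
\item[\textbf{c3)}] We prove that an adaptive adversary holds every keyless scheme to the regret of a lone device, up to logarithmic factors, however many devices there are. For $J\le K/128$, adaptive jamming suffices and the risks can be fixed in advance (Theorem~\ref{thm:keyless}).
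\end{enumerate}

\noindent\textbf{Notations:} The indicator of an event is $\one(\cdot)$, and $\KL$ is the Kullback--Leibler divergence. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line. A tilde on ${\cal O}$ or $\Theta$ hides polylogarithmic factors.

\section{Models and Problem Statements}

We adopt the model of \cite{li2018} and make explicit what each party knows. None of the regret bounds of \cite{li2018} is used.

\subsection{Modeling preliminaries}
There are servers ${\cal K}:=\{1,\ldots,K\}$ with $K\ge2$, devices ${\cal J}:=\{1,\ldots,J\}$, and $T$ slots.

\emph{Security risk.} In slot $t$, server $k$ has a state $\gamma_t(k)$. Device $j$ incurs a risk $r_t^j(k)\in[0,1]$ if it uses that server, and it can compute this risk from $\gamma_t(k)$ and its own task. In \cite{li2018} the state has two components and the risk is a task-dependent linear combination of them. Our upper bounds allow any dependence. Our lower bounds use only the special case $r_t^j(k)=\gamma_t(k)$.

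\emph{Jamming attacks.} Device $j$ can reach a nonempty set ${\cal K}_t^j\subseteq{\cal K}$. It sees its own set, but not those of the other devices, and selects $a_t^j\in{\cal K}_t^j$.

\emph{Device cooperation.} At the end of the slot, device $j$ broadcasts
\begin{equation}\label{eq:message}
\big(j,\ a_t^j,\ \gamma_t(a_t^j)\big)
\end{equation}
and nothing else. It receives the broadcasts of a set ${\cal N}_t^j\ni j$, made of itself and its in-neighbors in a directed graph ${\cal G}_t$ on ${\cal J}$. The graph is \emph{reciprocal} if every link works in both directions. Its independence number $\alpha_t$ is the largest size of a set of devices with no link among them.

\emph{Adversaries and keys.} At the start of each slot, a possibly randomized adversary that knows the scheme picks the states, tasks, and accessible sets. In Theorem~\ref{thm:keyed} it also picks the graph. An \emph{oblivious} adversary makes all its choices before slot~1. An \emph{adaptive} adversary may use the selections made in earlier slots. In a \emph{keyless} scheme, the devices have independent private coins. In a \emph{keyed} scheme, they also hold a common random string. The adversary sees neither the coins nor the key.

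\subsection{Reformulation as a minimax problem}
A server list $\phi$ is an ordering of ${\cal K}$, and $\phi(A)$ is its first entry that lies in $A$. There are $N:=K!$ lists. Each device competes with its own best list, and the regret per device is
\begin{equation}
\Reg_T:=\frac1J\sum_{j=1}^J\E\Bigg[\max_\phi\sum_{t=1}^T\Big(r_t^j(a_t^j)-r_t^j\big(\phi({\cal K}_t^j)\big)\Big)\Bigg].
\end{equation}
For a given class of schemes and a given class of adversaries, let $R^*(J)$ be the minimax value of $\Reg_T$ when every ${\cal G}_t$ is complete. We define the value of cooperation as
\begin{equation}
\lambda:=R^*(J)/R^*(1).
\end{equation}
As in \cite{li2018}, a smaller $\lambda$ means a larger gain. Unlike a ratio of upper bounds, it depends only on the problem.

\section{Edge Computing with a Shared Secret}\label{sec:keyed}

Device $j$ does not know how likely it is to hear about server $k$, because this depends on how its neighbors are jammed. The key will let it use a conditional probability that it does know.

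\subsection{Cooperation via key-encoded probes}
Fix a slot and drop the index $t$. Each device $j$ wishes to draw its server from a distribution $\mathbf p^j$ known only to itself. Define the \emph{level} $d^j(k):=\lceil\log_2(1/p^j(k))\rceil$, which is infinite if $p^j(k)=0$. For integers $d\ge0$ and $u\in[0,1]$, let
\begin{equation}\label{eq:pi}
\pi_d(u):=\frac{1}{\Lambda\big(1+2^d(u+1/J)\big)},\qquad \Lambda:=4\log_2(2J).
\end{equation}
For each server $k$, the key of the slot contains a pair $(D_k,V_k)$ with $V_k\in[0,1]$ and
\begin{equation}\label{eq:key}
\Prob(D_k=d,\ V_k\ge u)=\pi_d(u).
\end{equation}
Such a law exists because each $\pi_d$ is continuous and decreasing, and $\sum_d\pi_d(0)\le(\log_2J+3)/\Lambda\le1$. The remaining mass goes to $D_k=-1$. The key also contains a \emph{ticket} $U_k^j$, uniform on $[0,1]$, for each device $j$. All pairs and tickets are independent.

Device $j$ is \emph{polled} on $k$ if $U_k^j\le V_k$. It is \emph{called} to $k$ if, in addition, $D_k\ge d^j(k)$. Its calls to different servers are independent, with probabilities
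\begin{equation}\label{eq:beta}
\beta^j(k):=\sum_{d\ge d^j(k)}\int_0^1\pi_d(u)\,du\le\frac{2p^j(k)\ln(1+J)}{\Lambda}\le\frac{p^j(k)}2.
\end{equation}
Let $F_k^j$ be the event that $j$ is called to no server with index below $k$. Its probability is $\rho^j(k):=\prod_{k'<k}(1-\beta^j(k'))\ge1/2$.

The \emph{selection rule} is as follows. A device that is called selects the lowest-indexed server to which it is called. Otherwise it selects a fallback server, drawn privately with probabilities proportional to $p^j(k)-\rho^j(k)\beta^j(k)$. These numbers are nonnegative and sum to the probability of no call, so $a^j$ has exactly the law $\mathbf p^j$.

From the broadcasts and the key, device $j$ then finds the set ${\cal Y}_k^j$ of devices in ${\cal N}^j$ that were polled on $k$ and selected $k$. It forms the weight
\begin{equation}\label{eq:weight}
W^j(k):=\frac{\one\big(F_k^j,\ D_k=d^j(k),\ {\cal Y}_k^j\ne\emptyset\big)}{\rho^j(k)\,\pi_{d^j(k)}\big(\min_{i\in{\cal Y}_k^j}U_k^i\big)},
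\end{equation}
which is zero whenever the indicator vanishes.

To see the idea, consider the neighbors that would select $k$ if polled. Device $j$ does not know who they are. But if any of them is polled, then so is the one with the smallest ticket, and that ticket alone determines how likely the observation was. This is in the spirit of coordinated sampling \cite{brewer1972} and of estimation with known random seeds \cite{cohenkaplan2011}.

For $\eta>0$, put $\tilde W^j(k):=W^j(k)/(1+\eta W^j(k))$. Let $m:=1$ if the graphs are reciprocal, and $m:=\lceil\log_2(KT)\rceil+1$ otherwise. Define
\begin{equation}
Q(\alpha):=5\Lambda+8m\Lambda^2\alpha K/J.
\end{equation}

\begin{lemma}\label{lem:weights}
Fix the graph, the distributions $\mathbf p^j$, and a set ${\cal J}_0\subseteq{\cal J}$. Suppose that the devices in ${\cal J}_0$ follow the selection rule and the others select independently of the key. Then $\E[W^j(k)]=1$ whenever $j\in{\cal J}_0$ and $p^j(k)>0$. If the graph has independence number $\alpha$ and $\eta\ge1/T$, then also
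\begin{equation}\label{eq:variance}
\frac1J\sum_{j\in{\cal J}_0}\sum_{k=1}^Kp^j(k)\,\E\big[W^j(k)\tilde W^j(k)\big]\le Q(\alpha).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:weights}.\end{proof}

\subsection{KAPS for adaptive jamming}
Algorithm~\ref{alg:kaps}, key-aided probing and selection (KAPS), uses these weights with an independent key in each slot. Its other ingredients are standard: exponential weights over lists \cite{auer2002,kleinberg2010}, and implicit exploration \cite{kocak2014,neu2015}, which is the passage from $W$ to $\tilde W$.

\begin{algorithm}[h]
\caption{KAPS for device $j$}\label{alg:kaps}
\begin{algorithmic}[1]
\State \textbf{Initialize:} stepsize $\eta$, and the uniform distribution $\mathbf q_1^j$ on the lists.
\For{$t=1,\ldots,T$}
\State Observe ${\cal K}_t^j$ and set $p_t^j(k)=\sum_\phi q_t^j(\phi)\one\big(\phi({\cal K}_t^j)=k\big)$.
\State Choose $a_t^j$ by the selection rule, using the key of slot $t$.
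\State Broadcast \eqref{eq:message} and receive the broadcasts of ${\cal N}_t^j$.
\State Compute \eqref{eq:weight} and set $\hat r_t^j(k)=r_t^j(k)\tilde W_t^j(k)$. \Comment{$r_t^j(k)$ is known if $W_t^j(k)>0$}
\State Update $q_{t+1}^j(\phi)\propto q_t^j(\phi)\exp\big(-\eta\,\hat r_t^j(\phi({\cal K}_t^j))\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

\begin{theorem}\label{thm:keyed}
Suppose that $\sum_t\alpha_t\le\alpha T$, and let $\eta=\sqrt{(\ln N)/(Q(\alpha)T)}$. Against every adaptive adversary, KAPS satisfies
\begin{equation}\label{eq:keyed}
\Reg_T\le4\sqrt{Q(\alpha)T\ln N}=\tilde{\cal O}\Big(\sqrt{(1+\alpha K/J)KT}\Big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:keyed}.\end{proof}

\begin{remark}
The proof uses nothing about lists except their number. The first bound in \eqref{eq:keyed} therefore holds for cooperative contextual bandits in which each device has private contexts and its own class of $N\ge2$ policies. With $N=K$ and no jamming, it gives the one-hop rate of \cite{cesa2016}, up to logarithmic factors, with no distributions in the messages.
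\end{remark}

Richer messages cannot improve the rate in \eqref{eq:keyed}. The next bound combines the phases of \cite{kleinberg2010} with the usual argument for several observations per slot \cite{seldin2014}.

\begin{theorem}\label{thm:universal}
Let $T\ge K^2$, and let the graph be a fixed union of $\alpha$ disjoint cliques of size $J/\alpha$. For every scheme, even a keyed one that sends arbitrary messages over the links, some oblivious adversary forces
\[
\Reg_T\ge c\sqrt{(1+\alpha K/J)KT}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:universal}.\end{proof}

\section{Edge Computing without a Shared Secret}
Throughout this section the graph is complete, so $m=1$ and all devices hear the same broadcasts.

\subsection{From past selections to a key}
An oblivious adversary cannot predict random selections, so the common history of selections can take the place of a key. The adversary can keep this history predictable by leaving the devices no choice, but in such slots they incur no regret.

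\begin{theorem}\label{thm:oblivious}
There is a keyless scheme that, against every oblivious adversary, satisfies
\[
\Reg_T\le4\sqrt{Q(1)T\ln N}+C\ln(JKT).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:oblivious}.\end{proof}

The scheme looks up its keys in a fixed public table indexed by the history. The existence of a good table is proved by the probabilistic method, as in \cite{ahlswede1978,newman1991}.

\subsection{From jamming to impersonation}\label{sec:masking}
An adaptive adversary can read such a table too. It can also dictate the selection of any device by leaving it a single server. We call such a device a \emph{puppet}, and the other devices \emph{free}. The adversary simulates how each puppet would have behaved if it were free, and forces that behavior. A puppet's report does not reveal that it had no choice.

Suppose that one server is slightly safer than the rest. The adversary sends puppets to it a little more often when its risk happens to be high, so that its reports look ordinary. Hiding a good arm by such a selection bias is the idea of \cite{cohen2016}. Two obstacles arise here. The devices can examine the reports of each sender separately. Moreover, a puppet and a free device that use the same server must report the same value, which couples the senders. The next lemma overcomes both obstacles.

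Consider an experiment of $b$ slots that builds a finite \emph{record}. In each slot, the record so far specifies the laws of $J$ variables $\xi^1,\ldots,\xi^J$, together with indicators $z^j=z^j(\xi^j)$ such that $\Prob(z^j=1)\le\bar p$. Under the \emph{null law} $P_0$, these variables and a fair sign $y$ are independent. The slot appends $\xi=(\xi^j)_j$ to the record, and it appends $y$ if and only if $z=(z^j)_j\ne0$. It may then append further data, generated from the record by a fixed random rule. In our application, $z^j$ says that device $j$ used the safer server, and $y$ determines the risk of that server.

A \emph{tilt} for a set $H\subseteq{\cal J}$ assigns to each slot and each record a function $g_H$ of $(z^j)_{j\in H}$, with $|g_H|\le1/2$ and null mean $\epsilon$. Multiplying the null probability of $(\xi,y)$ by $1+yg_H$ in every slot defines a law $P_H$ of the record. Under this tilt, given the past, $y$ has mean $\epsilon$, while the variables $\xi^j$ with $j\notin H$ keep their null laws and are independent of everything else in the slot. The tilt can thus be implemented by controlling only the devices in $H$.

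\begin{lemma}\label{lem:masking}
There is an absolute constant $c_0>0$ with the following property. Let $\kappa:=2\log_2(2J)$, and suppose that
\begin{equation}\label{eq:maskcond}
J\bar p\le\frac12,\qquad b\bar p^2\ge1,\qquad\epsilon=\sqrt{\frac{c_0}{\kappa b\bar p}}.
\end{equation}
Then there are tilts such that, when $H$ is a uniformly random subset of ${\cal J}$, the law of the record given $j\notin H$ is within total variation distance $1/64$ of $P_0$, for every $j$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:masking}.\end{proof}

One device samples $y$ at most about $b\bar p$ times, so on its own it cannot detect a bias much below $1/\sqrt{b\bar p}$. Lemma~\ref{lem:masking} hides nearly as large a bias from all $J$ devices together.

\subsection{Performance analysis}

\begin{theorem}\label{thm:keyless}
Let $T\ge C(J+K)^3$. For every keyless scheme, some adaptive adversary forces
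\[
\Reg_T\ge\frac{cK\sqrt T}{\log_2(2J)}.
\]
If $J\le K/128$, the bound improves to $cK\sqrt{T/\log_2(2J)}$, and the adversary can fix all risks before slot~1.
\end{theorem}
\begin{proof}See Appendix~\ref{app:keyless}.\end{proof}

\begin{remark}
Theorem~\ref{thm:keyless} holds for every fixed sequence of graphs, since devices on the complete graph can discard broadcasts. It also holds if the devices share a random string that the adversary knows, as one sees by conditioning on the string. The key of Section~\ref{sec:keyed} must therefore be secret.
\end{remark}

\begin{corollary}
Let $T\ge C(J+K)^3$. Up to factors polylogarithmic in $J$ and $K$, the minimax regrets are those of Table~\ref{tab:rates}, and
\[
\lambda=\begin{cases}
\tilde\Theta(1)&\text{for keyless schemes against adaptive adversaries,}\\
\tilde\Theta\big(\sqrt{1/J+1/K}\big)&\text{in the other three cases.}
\end{cases}
\]
\end{corollary}
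\begin{proof}
A lone device can generate its own key. Theorems~\ref{thm:keyed} and~\ref{thm:universal} with $J=1$ therefore place $R^*(1)$ between $cK\sqrt T$ and $CK\sqrt{T\ln K}$ in all four cases. Devices that ignore each other attain this upper bound for any $J$, which matches Theorem~\ref{thm:keyless}. Theorems~\ref{thm:keyed}--\ref{thm:oblivious} with $\alpha=m=1$ give the other three cases.
\end{proof}

For $J=K$, adaptivity thus raises the keyless regret by a factor $\tilde\Theta(\sqrt K)$, although it costs a lone device at most a logarithmic factor.

\section{Conclusions}
We have determined, up to logarithmic factors, the value of sharing observed risks under adversarial jamming. With a secret key, these broadcasts are as useful as arbitrary messages. Without a key, they keep this value against an oblivious adversary and lose it against an adaptive one.

The results are information-theoretic. KAPS keeps a weight for every list and uses fresh key material in every slot, and the table of Theorem~\ref{thm:oblivious} is not explicit. The attack of Theorem~\ref{thm:keyless} has unlimited computation and may leave a device with a single server. The shortest sufficient key, and the value of cooperation against weaker jammers, remain open.

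\appendix

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
Let every device make its private draws in advance. Fix $k$, and let $\E'$ denote expectation given all private draws and the parts of the key that belong to the other servers. Under this conditioning, each event $F_k^i$ is determined, and the selection of a device can depend only on whether it is called to $k$.

Consequently, for each $d\ge0$ there is a fixed set $X_d$ of devices such that, when $D_k=d$, a device polled on $k$ selects $k$ if and only if it lies in $X_d$. By the selection rule,
\begin{equation}\label{eq:Xd}
X_d\supseteq\{i\in{\cal J}_0:\ F_k^i\text{ holds and }d^i(k)\le d\}.
\end{equation}

Take $j\in{\cal J}_0$ with $p^j(k)>0$. Put $d=d^j(k)$ and $X^j=X_d\cap{\cal N}^j$. If $F_k^j$ fails, then $W^j(k)=0$. Otherwise $j\in X^j$, and we let $U^*:=\min_{i\in X^j}U_k^i$. When $D_k=d$, the set ${\cal Y}_k^j$ is nonempty exactly when $V_k\ge U^*$, and its smallest ticket is then $U^*$. Hence
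\[
W^j(k)=\frac{\one(D_k=d,\ V_k\ge U^*)}{\rho^j(k)\,\pi_d(U^*)}.
\]
The tickets are independent of $(D_k,V_k)$. So \eqref{eq:key} gives $\E'[W^j(k)]=\one(F_k^j)/\rho^j(k)$, and therefore $\E[W^j(k)]=1$. In the same way, on $F_k^j$,
\begin{equation}\label{eq:second}
p^j(k)\,\E'\big[W^j(k)^2\big]=\frac{\Lambda p^j(k)}{\rho^j(k)^2}\bigg(1+2^d\Big(\frac1{|X^j|+1}+\frac1J\Big)\bigg)\stackrel{(a)}{\le}4\Lambda p^j(k)+\frac{16\Lambda}{|X^j|},
\end{equation}
where (a) uses $\rho^j(k)\ge1/2$, $2^dp^j(k)\le2$, and $|X^j|\le J$.

We need a known fact about directed graphs (cf.\ \cite{alon2017}). Suppose that a graph has at most $J$ vertices and independence number at most $\alpha$, and let $n_1\le n_2\le\cdots$ be its in-degrees plus one. The first $i$ vertices span at most $i(n_i-1)$ links, so Tur\'an's theorem gives $\alpha\ge i/(2n_i)$. Thus
\begin{equation}\label{eq:turan}
\sum_i1/n_i\le2\alpha(1+\ln J)\le\alpha\Lambda/2.
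\end{equation}

Consider the devices $j\in{\cal J}_0$ for which $p^j(k)>0$ and $F_k^j$ holds. If the graph is reciprocal, keep the link from $i$ to $j$ only when $d^i(k)\le d^j(k)$. Every linked pair stays linked in some direction, so the independence number does not grow. By \eqref{eq:Xd}, $|X^j|$ is at least the remaining in-degree of $j$ plus one. Hence \eqref{eq:turan} gives $\sum_j1/|X^j|\le\alpha\Lambda/2$. Summing \eqref{eq:second} over $j$ and $k$, and using $\tilde W\le W$, proves \eqref{eq:variance}.

For a general graph, we have $\tilde W\le1/\eta\le T$ and $\E[W]=1$. So the servers with $p^j(k)<1/(KT)$ contribute at most $1$ per device to the sum in \eqref{eq:variance}. All other pairs $(j,k)$ have one of $m$ levels. Applying \eqref{eq:turan} to the devices of each level separately gives $\sum_j1/|X^j|\le m\alpha\Lambda/2$. The left side of \eqref{eq:variance} is then at most $1+4\Lambda+8m\Lambda^2\alpha K/J\le Q(\alpha)$. \qed

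\subsection{Proof of Theorem~\ref{thm:keyed}}\label{app:keyed}
If $\eta<1/T$, the claimed bound exceeds $T$, so assume $\eta\ge1/T$. The key of slot $t$ is independent of the past and of the adversary's choices for that slot. Lemma~\ref{lem:weights} therefore applies conditionally on them; let $\E_t$ denote this conditional expectation. Fix $j$, drop it from the notation, and write $\phi_t:=\phi({\cal K}_t^j)$.

First, since $a_t\sim\mathbf p_t$, $\E_t[W_t(k)]=1$, and $W-\tilde W=\eta W\tilde W$, we have
\begin{equation}\label{eq:bias}
\E_t\big[r_t(a_t)-\mathbf p_t^\top\hat{\mathbf r}_t\big]\le\eta\sum_kp_t(k)\,\E_t\big[W_t(k)\tilde W_t(k)\big].
\end{equation}
Second, the standard bound for exponential weights with nonnegative losses states that, for every $\phi$,
\begin{equation}\label{eq:hedge}
\sum_t\big(\mathbf p_t^\top\hat{\mathbf r}_t-\hat r_t(\phi_t)\big)\le\frac{\ln N}\eta+\frac\eta2\sum_t\sum_kp_t(k)\hat r_t(k)^2,
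\end{equation}
and here $\hat r^2\le W\tilde W$. Third, for $r\in[0,1]$ we have $\eta r\tilde W\le\eta rW/(1+\eta rW)\le\ln(1+\eta rW)$. As $p_t(\phi_t)>0$, it follows that $\E_t\exp\big(\eta(\hat r_t(\phi_t)-r_t(\phi_t))\big)\le1$. Iterating over $t$, summing over $\phi$, and applying Jensen's inequality yields
\begin{equation}\label{eq:comparator}
\E\Big[\max_\phi\sum_t\big(\hat r_t(\phi_t)-r_t(\phi_t)\big)\Big]\le\frac{\ln N}\eta.
\end{equation}
Combine \eqref{eq:bias}--\eqref{eq:comparator}, average over $j$, and apply \eqref{eq:variance}. Since $Q$ is affine and increasing,
\[
\Reg_T\le\frac{2\ln N}\eta+\frac32\eta\,Q(\alpha)T\le4\sqrt{Q(\alpha)T\ln N}.
\]
The same argument applies if each device skips some predetermined slots, in which it ignores the key and does not update. It then bounds the regret over the remaining slots. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}
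Put $J':=J/\alpha$. Use $I=\lfloor K/2\rfloor$ phases of $b=\lfloor T/I\rfloor\ge K$ slots each, and offer a single server in any leftover slot. In phase $i$, every device is offered the $n=K-i+1>K/2$ servers other than $k_1^*,\ldots,k_{i-1}^*$, and $k_i^*$ is drawn uniformly from them. The risks are $(1-y_t(k))/2$ with independent signs. These signs are fair, except that $y_t(k_i^*)$ has mean
\[
\epsilon:=\tfrac14\sqrt{\max\{n/J',1\}/b}\le\tfrac14.
\]
A list that begins with $k_1^*,\ldots,k_I^*$ selects $k_i^*$ throughout phase $i$.

Fix a clique and a phase, and condition on the earlier phases. Let $P_k$ be the law of all that the clique sees up to the end of the phase, including its coins and key, when $k_i^*=k$. Let $P_0$ be this law when all signs of the phase are fair. Let $O_k$ count the slots of the phase in which some member selects $k$, so that $\sum_kO_k\le b\min\{J',n\}$. The chain rule gives
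\[
\KL(P_0\|P_k)=-\tfrac12\ln(1-\epsilon^2)\,\E_0[O_k]\le\epsilon^2\E_0[O_k].
\]
By Pinsker's and Jensen's inequalities, the total variation distance between $P_0$ and $P_k$ is at most $1/4$ on average over $k$. The expected fraction of the clique's selections that equal $k_i^*$ is therefore at most $1/n+1/4\le3/4$. So the phase contributes at least $\epsilon b/8$ per device, and summing over the phases proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:oblivious}}\label{app:oblivious}
The devices round all risks down to multiples of $1/T$, which changes the regret by at most $1$. It then suffices to consider the set $\Omega$ of deterministic sequences of accessible sets and rounded risks, for which $|\Omega|\le(2T+2)^{JKT}$. Let $\ell$ be the least integer with $2^\ell>2T^2\ln|\Omega|$. Then $\ell\le C\ln(JKT)$.

A device selects uniformly from its accessible set, and does not update, until it has completed $\ell$ slots with at least two accessible servers. This costs it regret at most $\ell$. It then runs KAPS with $\alpha=1$, taking $\Gamma(\mathbf a_1,\ldots,\mathbf a_{t-1})$ as the key of slot $t$. Here $\mathbf a_t:=(a_t^j)_j$, and $\Gamma$ is a fixed table. Let $R(\Gamma,\omega)$ be the value of $\Reg_T$ on $\omega\in\Omega$.

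Draw the entries of $\Gamma$ independently from the law of the key. Each slot reads a new entry, so the last paragraph of Appendix~\ref{app:keyed} gives
\[
\E_\Gamma[R(\Gamma,\omega)]\le\bar R:=4\sqrt{Q(1)T\ln N}+\ell.
\]

Fix $\omega$. If no device ever starts KAPS, then $R(\Gamma,\omega)\le\ell$ for all $\Gamma$. Otherwise let $\tau$, which depends only on $\omega$, be the last slot before some device starts. Each history $x=(\mathbf a_1,\ldots,\mathbf a_\tau)$ has a probability $w_x\le2^{-\ell}$ that does not depend on $\Gamma$. We can write $R(\Gamma,\omega)=\sum_xw_xR_x$, where $R_x\in[-T,T]$ is the conditional regret given $x$.

The variable $R_x$ depends only on the entries whose index begins with $x$, so the $R_x$ are independent. Since $\sum_xw_x^2\le2^{-\ell}$, Hoeffding's inequality gives
\[
\Prob_\Gamma\big(R(\Gamma,\omega)>\bar R+1\big)\le\exp\big(-2^\ell/(2T^2)\big)<1/|\Omega|.
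\]
Hence some table satisfies $R(\Gamma,\omega)\le\bar R+1$ for all $\omega\in\Omega$. With this table fixed, the scheme uses only private coins. \qed

\subsection{Proof of Lemma~\ref{lem:masking}}\label{app:masking}
The constants $C$ below do not depend on $c_0$. Since $2\le\kappa\le2J$, condition \eqref{eq:maskcond} gives $\epsilon^2\le c_0\bar p/\kappa\le c_0/\kappa^2$. We take $c_0\le1/9$, so that $\epsilon\le1/(3\kappa)$.

\emph{Step 1: The tilts.} Fix a slot and the record before it. Let $p^j$ be the null probability that $z^j=1$, and let $\|\cdot\|$ be the $L_2$ norm under the null law of $z$. For $S\subseteq{\cal J}$, define
\[
\psi_S:=\prod_{j\in S}\psi_j,\qquad\psi_j:=\frac{p^j-z^j}{1-p^j}.
\]
These functions are orthogonal, with $\|\psi_S\|^2\le(2\bar p)^{|S|}$. The cancellation will come from the identity
\begin{equation}\label{eq:identity}
\sum_{S\subseteq{\cal J}}\psi_S=\prod_j\frac{1-z^j}{1-p^j}=0\qquad\text{whenever }z\ne0.
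\end{equation}
Let $P$ be the average of $P_H$ over $H$. Let $\mu_S$ be the posterior probability that $S\subseteq H$, given the record before the slot. It is determined by the tilts of earlier slots. Set
\[
f_H:=\epsilon\sum_{S\subseteq H}\frac{\psi_S}{\max\{\mu_S,4^{-|S|}\}},
\]
which has null mean $\epsilon$. Let $g_H$ be the $L_2$ projection of $f_H$ onto the closed convex set
\[
{\cal C}:=\{g:\ \E_0[g]=\epsilon,\ |g|\le1/\kappa\}.
\]
Conditional expectation given $(z^j)_{j\in H}$ maps ${\cal C}$ into itself and does not increase the distance to $f_H$. As the projection is unique, $g_H$ depends only on these coordinates. It is therefore a tilt.

\emph{Step 2: Two norm bounds.} Projection onto a closed convex set does not increase distances. By orthogonality, for all $H$ and $S$,
\begin{equation}\label{eq:influence}
\|g_H-g_{H\cup S}\|^2\le\epsilon^2\sum_{S':\,S'\cap S\ne\emptyset}(32\bar p)^{|S'|}\le32|S|\bar p\,\epsilon^2(1+32\bar p)^J\le C|S|\bar p\,\epsilon^2.
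\end{equation}
Next, $|f_H|\le\epsilon\prod_j(1+4|\psi_j|)$, and
\[
\E_0(1+4|\psi_j|)^4\le(1+8\bar p)^4+625\bar p\le e^{C\bar p}.
\]
Hence $\E_0[f_H^4]\le C\epsilon^4$. Let $f'$ be $f_H$ clipped to $[-1/(3\kappa),1/(3\kappa)]$. The function $f'-\E_0[f']+\epsilon$ lies in ${\cal C}$, and its squared distance to $f_H$ is the variance of $f_H-f'$. Thus
\begin{equation}\label{eq:projection}
\|g_H-f_H\|^2\le\E_0\big[f_H^2\one\big(|f_H|>1/(3\kappa)\big)\big]\le9\kappa^2\E_0[f_H^4]\le C\kappa^2\epsilon^4.
\end{equation}

\emph{Step 3: The posteriors are rarely small.} We claim that, in every slot and for every $S\ne\emptyset$,
\begin{equation}\label{eq:tail}
P\big(\mu_S<4^{-|S|}\big)\le1/J.
\end{equation}
Let $L_H$ be the density of $P_H$ with respect to $P_0$ on the record before the slot. The sign is not recorded when $z=0$, so $L_H$ is the product of $1+yg_H\one(z\ne0)$ over the earlier slots. Put $L:=\E_H[L_H]$ and $L^S:=\E_H[L_{H\cup S}]$, with $H$ uniform. Bayes' rule gives $\mu_S=2^{-|S|}L^S/L$. By Markov's inequality and the joint convexity of $(u,v)\mapsto u^{1+\kappa}v^{-\kappa}$,
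\begin{equation}\label{eq:markov}
P\big(\mu_S<4^{-|S|}\big)\le2^{-\kappa|S|}\,\E_0\big[L^{1+\kappa}(L^S)^{-\kappa}\big]\le2^{-\kappa|S|}\,\E_H\E_0\big[L_H^{1+\kappa}L_{H\cup S}^{-\kappa}\big].
\end{equation}
For numbers $|g|,|g'|\le1/\kappa$, put $w:=y(g-g')/(1+yg')$, so that $-1<w\le4/\kappa$. Taylor's theorem gives $(1+w)^{1+\kappa}\le1+(1+\kappa)w+e^4\kappa^2w^2$. Multiply by $1+yg'$ and average over the fair sign $y$. The linear term vanishes, and we obtain
\[
\E_y\big[(1+yg)^{1+\kappa}(1+yg')^{-\kappa}\big]\le1+2e^4\kappa^2(g-g')^2.
\]
Apply this slot by slot, together with \eqref{eq:influence}. The last expectation in \eqref{eq:markov} is then at most
\[
\exp\big(C\kappa^2|S|b\bar p\epsilon^2\big)=\exp\big(Cc_0\kappa|S|\big)\le2^{\kappa|S|/2}
\]
for small $c_0$. Since $2^{-\kappa/2}=1/(2J)$, this proves \eqref{eq:tail}.

\emph{Step 4: The mixture is close to the null law.} Let $\bar g$ and $\bar f$ be the posterior averages of $g_H$ and $f_H$. Under $P$, the new part of the record has conditional density $1+y\bar g\one(z\ne0)$. The coefficient of $\psi_S$ in $\bar f$ equals $\epsilon$ if $\mu_S\ge4^{-|S|}$, and it lies in $[0,\epsilon]$ otherwise. So \eqref{eq:identity} gives
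\[
\big\|\bar f\one(z\ne0)\big\|^2\le\Big\|\bar f-\epsilon\sum_S\psi_S\Big\|^2\le\epsilon^2\sum_{S\ne\emptyset}(2\bar p)^{|S|}\one\big(\mu_S<4^{-|S|}\big).
\]
By \eqref{eq:tail}, the right side has expectation at most $\epsilon^2\big((1+2\bar p)^J-1\big)/J\le4\bar p\epsilon^2$ under $P$. By convexity, the bound \eqref{eq:projection} also holds for $\|\bar g-\bar f\|^2$. The chain rule and the inequality $\KL\le\chi^2$ now yield
\begin{equation}\label{eq:mixture}
\KL(P\|P_0)\le\sum_{\text{slots}}\E_P\big\|\bar g\one(z\ne0)\big\|^2\le Cb\big(\bar p\epsilon^2+\kappa^2\epsilon^4\big)=C\Big(\frac{c_0}\kappa+\frac{c_0^2}{b\bar p^2}\Big)\le Cc_0.
\end{equation}

\emph{Step 5: Conditioning on a free device.} The same two tools, with \eqref{eq:influence}, give $\KL(P_H\|P_{H\cup\{j\}})\le Cb\bar p\epsilon^2\le Cc_0$ for every $H$. By Pinsker's inequality and averaging over $H$, the laws of the record given $j\notin H$ and given $j\in H$ are within total variation distance $C\sqrt{c_0}$ of each other. Their average is $P$, which is within $C\sqrt{c_0}$ of $P_0$ by \eqref{eq:mixture}. A small enough $c_0$ completes the proof. \qed

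\subsection{Proof of Theorem~\ref{thm:keyless}}\label{app:keyless}
If $K<2048$ or $\log_2(2J)>\sqrt K$, the claims follow from Theorem~\ref{thm:universal} with $\alpha=1$. (The second case cannot occur when $J\le K/128$.) Assume neither holds.

The \emph{view} of a device consists of all earlier broadcasts and its own earlier accessible sets. As a function of the private coins, the likelihood of the past factors into one term per device, and the term of device $j$ depends only on its view. We may therefore assume that each device draws its server with fresh coins, from a law determined by its view and its current set. This is Kuhn's reduction to behavioral strategies \cite{kuhn1953}. The adversary knows all views, so it can compute these laws.

\emph{Step 1: Parameters.} Let $s\ge0$ be the least integer with $2^sK\ge128J$, and put
\[
M:=2^s,\qquad\bar p:=\frac{64}{MK},\qquad I:=\Big\lfloor\frac K{4s+2}\Big\rfloor,\qquad b:=\Big\lfloor\frac T{IM}\Big\rfloor.
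\]
Then $J\bar p\le1/2$, $\bar p\le1/32$, $s+1\le\log_2(2J)$, $I\ge K/(8(s+1))$, and $MK\le256(J+K)$. Define $\epsilon$ by \eqref{eq:maskcond}. For $T\ge C(J+K)^3$ with $C$ large, we have $b\bar p^2\ge1$ and $(\epsilon b)^2\ge c_0b\ge64^2$. Hence $B:=\lceil\epsilon b/64\rceil$ satisfies $B\le\epsilon b/32\le b/2$.

The attack has $I$ phases. Each phase consists of $M$ blocks of $b$ slots, indexed by $v\in\{0,1\}^s$. Leftover slots offer a single server.

Each phase has its own $s$ pairs of \emph{reference} servers, and ${\cal R}_v$ contains the member of each pair specified by $v$. The \emph{pool} ${\cal A}$ starts as the set of all servers that are references in no phase, and it loses one server after each phase. Since $(2s+1)I\le K/2$, its size $n$ is always at least $K/2$. Servers outside the pool have risk $1/2$.

When $J\le K/128$ we have $s=0$, so there is one block per phase and there are no references. Blocks and references serve only to keep observations of each server rare when $J$ is large.

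\emph{Step 2: Spreading the selections.} Fix a device $j$ and its view in a slot of block $v$. For $A\subseteq{\cal A}$ with $|A|\ge n/2$, let $p(\cdot|A)$ be its selection law when it is offered $A\cup{\cal R}_v$. We claim that there is a law $\nu^j$ on such sets for which
\begin{equation}\label{eq:spread}
\E_{A\sim\nu^j}[p(k|A)]\le\frac{2e^j}n\quad\text{for all }k\in{\cal A},\qquad\text{where }e^j:=\E_{A\sim\nu^j}[p({\cal A}|A)].
\end{equation}
Indeed, for any distribution $w$ on ${\cal A}$, the set $A=\{k\in{\cal A}:w(k)\le2/n\}$ has at least $n/2$ elements and satisfies $\sum_kw(k)p(k|A)\le\frac2np({\cal A}|A)$. The claim follows from the minimax theorem for the payoff $p(k|A)-\frac2np({\cal A}|A)$.

Fix one such $\nu^j$ for each view. Call the device \emph{eager} if $e^j>16/M$. This can happen only if $M>16$, in which case ${\cal R}_v\ne\emptyset$.

\emph{Step 3: The null process of a phase.} Condition on the earlier phases. In each slot of block $v$, device $j$ is offered $A^j\cup{\cal R}_v$, with independent sets $A^j$ chosen as follows.
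\begin{itemize}
\item The slot is a \emph{penalty slot} if at least $J/2$ devices are eager and the block has had fewer than $B$ penalty slots so far. Then $A^j\sim\nu^j$ for all $j$, and every pool server has risk $1$.
\item Otherwise the slot is \emph{regular}. Then $A^j=\emptyset$ for eager devices and $A^j\sim\nu^j$ for the others. Pool server $k$ has risk $(1-y(k))/2$, with independent fair signs.
\end{itemize}
The record of the phase consists of all pairs $\xi^j=(A^j,a^j)$ and all reported risks. Let $P_0$ be its law. By \eqref{eq:spread}, in a regular slot each device selects each pool server with probability at most $32/(Mn)\le\bar p$.

\emph{Step 4: The attack.} At the start of the phase, the adversary draws $k^*\in{\cal A}$, $v^*\in\{0,1\}^s$, and $H\subseteq{\cal J}$ uniformly and independently. It treats the free devices $j\notin H$ as in Step~3.

For each puppet $j\in H$, it keeps a simulated view. This view starts as the true view at the start of the phase, and is extended by the simulated sets $A^j\cup{\cal R}_v$ and the actual broadcasts. The adversary uses it to compute $\nu^j$ and $e^j$, draws the pair $(A^j,a^j)$ itself, and offers the puppet only the server $a^j$. The true views of free devices and the simulated views of puppets are thus the same functions of the record as in Step~3.

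All draws follow the null process, except in the regular slots of block $v^*$. There the adversary applies the tilts of Lemma~\ref{lem:masking}, with $y=y(k^*)$ and $z^j=\one(a^j=k^*)$. Penalty slots of that block fit the lemma with $z\equiv0$. To apply a tilt, the adversary first draws $y$ with mean $\epsilon$, and then draws $(\xi^j)_{j\in H}$ with density $(1+yg_H)/(1+y\epsilon)$ relative to the null law.

Outside block $v^*$, the record evolves as under $P_0$ whatever $H$ is. Lemma~\ref{lem:masking}, applied given the record before that block, thus shows the following. For all $j$, $k^*$, and $v^*$, the law of the record of the phase given $(k^*,v^*)$ and $j\notin H$ is within total variation distance $1/64$ of $P_0$.

After the phase, $k^*$ leaves the pool. If $s=0$, there are no penalty slots, and the risks are independent of the selections. They can then be drawn before slot~1.

\emph{Step 5: The benchmark list.} Build $\phi^*$ phase by phase. For each phase, append its $s$ references outside ${\cal R}_{v^*}$, and then its server $k^*$. Put the remaining servers last. Servers appended for earlier phases are never offered again. In a block $v\ne v^*$, the set ${\cal R}_v$ contains a reference outside ${\cal R}_{v^*}$, so $\phi^*$ selects a server of risk $1/2$. In block $v^*$, it selects $k^*$ whenever that server is offered.

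\emph{Step 6: The regret of a phase.} A puppet has no regret during the phase. For a free device $j$, the pair $(A^j,a^j)$ is independent of the current risks given the past. Its expected regret against $\phi^*$ in one slot is therefore as follows.
\begin{itemize}
\item In a regular slot outside block $v^*$, it is zero.
\item In a regular slot of block $v^*$, it is at least $\frac\epsilon2\big(\Prob(k^*\in A^j)-\bar p\big)$.
\item In a penalty slot, it is at least $e^j/2-\frac12\one(v=v^*)$.
\end{itemize}
Let $Z_1^j$ count the regular slots of block $v^*$ in which $k^*\in A^j$. Let $Z_2^j$ count the penalty slots of the phase in which $j$ is eager. Define
\[
Z^j:=\frac\epsilon2Z_1^j+\frac8MZ_2^j.
\]
This is a function of the record and $(k^*,v^*)$, and $0\le Z^j\le\epsilon b/2+8B\le\epsilon b$. Given $j\notin H$, the expected regret of device $j$ in the phase is at least
\begin{equation}\label{eq:phase}
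\E[Z^j\,|\,j\notin H]-\frac{\epsilon b\bar p}2-\frac B2\stackrel{(a)}{\ge}\E_0[Z^j]-\frac{3\epsilon b}{64},
\end{equation}
where (a) uses Step~4, $\bar p\le1/32$, and $B\le\epsilon b/32$. In $\E_0$, the pair $(k^*,v^*)$ is uniform and independent of the record.

Now fix a record, and average $Z^j$ over $j$, $k^*$, and $v^*$. A block with $B$ penalty slots contributes at least
\[
\frac8M\cdot\frac B2\ge\frac{\epsilon b}{16M}
\]
through $Z_2^j$. Any other block has at least $b/2$ regular slots. In each of them, more than half of the devices are not eager, and their sets $A^j$ contain at least half of the pool. Such a block is $v^*$ with probability $1/M$, so it contributes at least
\[
\frac1M\cdot\frac\epsilon2\cdot\frac b2\cdot\frac14=\frac{\epsilon b}{16M}
\]
through $Z_1^j$. Summing over the $M$ blocks gives $\frac1J\sum_j\E_0[Z^j]\ge\epsilon b/16$.

Each device is free with probability $1/2$. By \eqref{eq:phase}, each phase therefore contributes at least $\epsilon b/128$ to the regret per device. Finally, $IMb\ge T/2$ gives
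\[
\Reg_T\ge\frac{I\epsilon b}{128}=\frac1{128}\sqrt{\frac{c_0I^2bMK}{64\kappa}}\ge cK\sqrt{\frac T{(s+1)\log_2(2J)}}.
\]
Both claims follow, since $s+1\le\log_2(2J)$ in general and $s=0$ when $J\le K/128$. \qed

\end{document}
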